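\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\eps}{\varepsilon}

\title{Bregman Variance Reduction with a Self-Scaling Kernel:\\
Accelerated Rates from Local Secants for Linear-Prediction Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Bregman proximal stochastic gradient methods usually involve a kernel chosen in advance and a worst-case smoothness constant. We remove both for convex linear-prediction losses with an $n\times d$ data matrix $A$ that has $N$ nonzero entries. Our method samples entries of $A$, uses scalar proximal steps and no line search, and builds its kernel during the run. For a parameter $\theta\in(0,1]$, one round takes $\tO(N+\sqrt{N(n+d)}/\theta)$ operations. It contracts the expected objective gap by $2/3$, up to second differences of the losses at the current predictions $u$, taken at scale $\theta(|A||x^*|+|u|)$. No smoothness is assumed, and bounds on the data, the slopes and the solution $x^*$ enter only through logarithms. For Poisson inverse problems on the orthant or the simplex, with any nonnegative matrix and mean count $\bar b$, we reach accuracy $\eps$ in $\tO(N+\sqrt{N(n+d)\bar b/\eps})$ operations. The guarantee for expectation maximization is $\tO(N\bar b/\eps)$. For ridge logistic regression we obtain, after a burn-in, an accelerated rate governed by the curvature at the solution. For losses with known scalar smoothness constants, the constant in our rate is at most the usual smoothness--distance product in every absolute norm at once.
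\end{abstract}

\section{Introduction}
We consider the finite sum
\begin{equation}\label{problem}
\min_{x\in\R^d_+}\ F(x):=\ip cx+\sum_{i=1}^n\Psi_i(\ip{a_i}x),
\end{equation}
where the scalar losses $\Psi_i$ are convex and absorb any factor $1/n$. The vectors $a_i$ are the rows of a matrix $A$ with $N$ nonzero entries of either sign. Splitting a variable into positive and negative parts covers unconstrained and $\ell_1$-regularized problems. A ridge penalty adds $d$ rows.

A Bregman proximal stochastic gradient (BPSG) method fixes a norm and a kernel $\psi$. It then limits its step by a component smoothness constant $M$ in that norm. Jin et al.\ \cite{jin} proposed Ada-BPSG, which reads a step size from the secants in the SAGA table. Their convex guarantee keeps a cap set by $M$ and by a relative smoothness constant $\bar L$. Their experiments show what this costs. On a Poisson inverse problem they report $M\approx2200$ against a local value near $18$, and their speedup appears only when the cap is relaxed beyond the theory. All of their convex experiments use linear-prediction losses.

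For such losses there is a natural measure of difficulty that mentions no norm. Put
\[
\rho_i(x):=\sum_j|a_{ij}x_j|=(|A||x|)_i .
\]
Changing every entry of $A$ by a relative amount $\theta$ moves the $i$th prediction by at most $\theta\rho_i(x)$. At a solution $x^*$, the second-order effect of such changes is measured by
\begin{equation}\label{ideal}
\theta^2\sum_i\Psi_i''(\ip{a_i}{x^*})\,\rho_i(x^*)^2 .
\end{equation}
For the Poisson loss this sum equals the mean count, whatever the matrix. Our goal is to reach errors of this kind at a cost proportional to $1/\theta$, with a further saving from variance reduction.

\subsection{Related work and positioning}
Accelerated variance reduction needs $\tO(n+\sqrt{n\bar MD_\psi(x^*,x_0)/\eps})$ component gradients, given the kernel and smoothness constants with mean $\bar M$ \cite{katyusha}. For bilinear problems, the factor $\sqrt{N(n+d)}$ appears in \cite{bach,cjst}, multiplied by norm-dependent constants such as $\|A\|_F\|x^*\|_2$ or $\max_j\|A_{:j}\|_2\|x^*\|_1$. Both are at least $\|\rho(x^*)\|_2$. For $A=I+\mathbf 1\mathbf 1^\top/d$ and $x^*=\mathbf 1$, both exceed it by a factor of order $\sqrt d$. The coordinate methods of \cite{cjst2,st} exploit other kinds of sparsity. Scaling by the entries of $|A|$ underlies diagonal preconditioning \cite{pock} and area convexity \cite{sherman}, and invariance under column scaling is known in online learning \cite{kempka}.

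For Poisson likelihoods, expectation maximization (EM) \cite{shepp,cover} converges at rate $O(\log d/k)$ on every instance; see \cite{zhao}. Tsai, Cheng and Li \cite{tsai} give a stochastic method and ask for accelerated or variance-reduced ones. Smoothness relative to entropy does not by itself permit acceleration \cite{aguirre}. Accelerated rates free of the magnitudes of the entries are known for nonnegative least squares \cite{nnls} and for packing and covering programs \cite{dk}. Table \ref{tab} compares guarantees for the Poisson problem.

\begin{table}[ht]
\centering\small
\caption{Arithmetic cost for the Poisson problem with mean count $1$. Here $\delta_0$ is the initial gap. The constants $\bar L,M$ of \cite{jin} depend on the smallest entry of $A$.}\label{tab}
\begin{tabular}{llll}
\toprule
Method&Access to $A$&Domain&Cost\\
\midrule
Ada-BPSG \cite{jin}&rows&simplex&$\tO(d(n\delta_0+\bar L+M)/\eps)$\\
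EM \cite{zhao}&products&orthant&$O(N\log d/\eps)$\\
Dual averaging \cite{tsai}&rows&orthant&$\tO(d^2/\eps^2)$\\
Theorem \ref{poisson}&entries&either&$\tO(N+\sqrt{N(n+d)/\eps})$\\
\bottomrule
\end{tabular}
\end{table}

We borrow several tools. The reflected gradient step is from \cite{mt}, and its variance-reduced form and the averaged anchor are from \cite{am}. Sampling entries with a shared threshold is from \cite{ky}. Enlarging a regularizer about a fixed center follows \cite{fang,jc}, and error feedback is standard in gradient compression \cite{stich}. The new ingredient is the rule that grows the kernel, together with its accounting. It addresses the following question.

\emph{Can a line-search-free stochastic method find its own geometry and attain an accelerated rate that depends only on local curvature?}

\subsection{Contributions}
We answer this for problem \eqref{problem}, given entrywise access to $A$ and scalar proximal maps.
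\begin{itemize}
\item \textbf{A kernel built from a scalar table.}\par
Each row stores a primal scale and a dual scale, linked by secants of its loss. When an iterate approaches either scale, one of the two doubles and the kernel gains a term. The dissipation in the next step pays for this change. Each row changes only logarithmically often, so the sampling structures are cheap to maintain.
\item \textbf{A contraction for arbitrary convex losses.}\par
Theorem \ref{main} bounds the error of a round by second differences at the current predictions. Lipschitz constants and the size of the solution enter only through logarithms. When scalar smoothness or Lipschitz constants are known, Theorem \ref{global} gives errors of order $\theta^2$ or $\theta$, with constants that involve no norm.
\item \textbf{Rates from curvature at the solution.}\par
For Poisson inverse problems we attain \eqref{ideal} with no lower bound on the entries of $A$ (Theorem \ref{poisson}). For ridge logistic regression we attain it with $1+\rho_i$ in place of $\rho_i$, once $\theta(1+\max_i\rho_i)$ is small (Theorem \ref{logistic}).
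\end{itemize}

\section{Algorithm}\label{s:alg}
A round takes a center $x^\circ$ in a box $X=[0,R]^d$ and returns a new center $x^+\in X$. It uses a number $U$ that bounds the magnitudes in the problem (Assumption \ref{ass}). Set
\begin{gather*}
P=\lceil25\log U\rceil,\qquad \Gamma=2560P,\qquad \theta_0=\frac{\theta}{2P\Gamma},\qquad \sigma=U^{-6},\qquad \gamma=\frac1{2000},\\
m=\max\{\lceil N/(n+d)\rceil,10P^2\},\qquad \beta=1/m,\qquad \Theta=C_0\log U,
\end{gather*}
where $C_0$ is a large absolute constant. Let $T=Km$ be the least positive multiple of $m$ for which the step size $\eta:=5P/(\theta_0T)$ satisfies $\eta\le\gamma/\sqrt m$.

\subsection{Local secants}
For $t\ge0$ define
\[
\omega_i(u;t):=\Psi_i(u+t)-2\Psi_i(u)+\Psi_i(u-t).
\]
This function is convex in $t$ and vanishes at $0$. The ratio $\omega_i(u;t)/t$ is the difference of two adjacent secant slopes, and it is nondecreasing in $t$.

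Let $u=Ax^\circ$, choose $y_i^\circ\in\partial\Psi_i(u_i)$, and put
\[
g=c+A^\top y^\circ,\qquad g_-=\max\{-g,0\},\qquad
\varphi_i(t)=\Psi_i(u_i+t)-\Psi_i(u_i)-y_i^\circ t .
\]
Write $\varphi^*(y)=\sum_i\varphi_i^*(y_i)$. Each conjugate $\varphi_i^*$ is nonnegative and vanishes at $0$. We have $F(x)-F(x^\circ)=\max_y\mathcal L(x,y)$, where
\[
\mathcal L(x,y)=\ip g{x-x^\circ}+\ip y{Ax-u}-\varphi^*(y).
\]
For $w=(x,y)$ let $\mathcal Jw=(A^\top y,-Ax)$ and $G(w)=\ip gx+\ip uy+\varphi^*(y)$. Then
\begin{equation}\label{gap}
\mathcal L(x',y)-\mathcal L(x,y')=\ip{\mathcal Jw'}{w'-w}+G(w')-G(w).
\end{equation}
Throughout, $z=x+\sigma\mathbf 1$, with the same subscripts and accents as $x$. We call $(|A|z)_i$ the \emph{load} of row $i$.

\subsection{Why the kernel needs to grow}
If the loads are at most $s_i$, and $q_i>0$, then Cauchy--Schwarz gives
\[
\ip{y'}{Ax'}^2\le\Big(\sum_i\frac{s_i}{q_i}(y_i')^2\Big)\Big(\sum_j(|A|^\top q)_j\frac{(x_j')^2}{z_j}\Big).
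\]
The coupling therefore has norm at most one for an entropy with weights $|A|^\top q$ and a quadratic with weights $s_i/q_i$. The right values of $s_i$ and $q_i$ depend on the unknown solution, and the iterates can exceed them. Keeping running maxima is not enough, since different rows may be heavily loaded at different times. We therefore make every increase pull the iterate toward the origin. Lemma \ref{credit} shows that the resulting dissipation bounds the total size of the table.

\subsection{Self-scaling kernel}
Let $\operatorname{ent}(x_j)=z_j\log(z_j/\sigma)-x_j$. Let $\chi(r)=r^2$ for $|r|\le1$, and $\chi(r)=2|r|-1$ otherwise. The \emph{atom} of row $i$ with scales $(q,s)$ is the function
\[
w\longmapsto q\sum_j|a_{ij}|\operatorname{ent}(x_j)+qs\,\chi(y_i/q).
\]
The two scales are linked by
\[
Q_i(s):=U^{-6}+\Gamma\,\frac{\omega_i(u_i;\theta_0s)}{\theta_0s}.
\]
Initially $s_i=|u_i|+U^{-4}$ and $q_i=Q_i(s_i)$. The initial kernel $\psi_0$ is the sum of these $n$ atoms and $\sum_j(g_-)_j\operatorname{ent}(x_j)$.

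To \emph{raise} row $i$, double $s_i$ if $s_i<U^3$ and $q_i\ge Q_i(2s_i)$, and double $q_i$ otherwise. Then add the atom with the new scales to the kernel. Old atoms are kept. We write $\psi_t$ and $(q_t,s_t)$ for the kernel and the table at the start of iteration $t$, so $\psi_1=\psi_0$.

\subsection{Main method}
Epoch $k$ consists of the iterations $I_k=\{(k-1)m+1,\dots,km\}$. A bar with subscript $k$ denotes the mean over $I_k$. For $t\in I_k$ we estimate $\Delta_t:=\mathcal J(w_t-\bar w_{k-1})$ as follows.

Let $\mu_t=|A|^\top q_t$. For each column $j$, draw a row $i$ with probability $q_{t,i}|a_{ij}|/\mu_{t,j}$ and set
\begin{equation}\label{estx}
\hD^x_{t,j}=\mu_{t,j}\operatorname{sign}(a_{ij})\,(y_{t,i}-\bar y_{k-1,i})/q_{t,i}.
\end{equation}
Next let $\zeta=z_t+\bar z_{k-1}$ and $\pi_{ij}=\min\{1,\Theta|a_{ij}|\zeta_j/s_{t,i}\}$. Draw an independent uniform threshold in $[0,1]$ for each column. Let $S_i$ be the set of columns $j$ whose threshold is below $\pi_{ij}$, and set
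\begin{equation}\label{esty}
\hD^y_{t,i}=-\sum_{j\in S_i}\frac{a_{ij}(x_{t,j}-\bar x_{k-1,j})}{\pi_{ij}},\qquad
\widehat\ell_{t,i}=\sum_{j\in S_i}\frac{|a_{ij}|z_{t,j}}{\pi_{ij}} .
\end{equation}
Thus $\hD_t$ is unbiased for $\Delta_t$, and $\widehat\ell_t$ is unbiased for the loads. Let $e_t=\Delta^y_t-\hD^y_t$. Its epoch mean $\bar e_k$ can be computed exactly from $A\bar x_k$. We feed this mean back in the next epoch, so that noise does not accumulate in a row with a steep loss.

\begin{algorithm}[ht]
\caption{One round of self-scaling BPSG}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} center $x^\circ\in X$, parameter $\theta$, bounds $R$ and $U$
\State \textbf{Initialize:} the table and $\psi_1=\psi_0$; set $w_0,\bar w_0,\xi_0,\bar\xi_0,\hD_0,\bar e_0$ to zero
\For{$k=1,\dots,K$}
\For{$t\in I_k$}
\State $v_t=\mathcal J\bar w_{k-1}+\hD_{t-1}+(0,\bar e_{k-1})$
\State $w_t=\arg\min_{w\in X\times\R^n}\{\eta G(w)+\psi_t(w)+\ip{\eta v_t-(1-\beta)\xi_{t-1}-\beta\bar\xi_{k-1}}{w}\}$
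\State $\xi_t=\nabla\psi_t(w_t)$; draw $\hD_t$ and $\widehat\ell_t$ by \eqref{estx}--\eqref{esty}
\State Raise once each row with $|y_{t,i}|\ge q_{t,i}/4$ or $\widehat\ell_{t,i}\ge s_{t,i}/4$
\EndFor
\State Compute $\bar w_k$, $\bar\xi_k$, $\mathcal J\bar w_k$ and $\bar e_k$
\EndFor
\State \textbf{return} $x^+=\frac12(x^\circ+\hat x)$, where $\hat x=\frac1T\sum_{t=1}^Tx_t$
\end{algorithmic}
\end{algorithm}

\subsection{Efficient implementation}\label{s:cost}
Lemma \ref{inv} shows that, with high probability, each row has at most $P$ atoms, $|S_i|\le2\Theta$, and $|y_{t,i}|\le q_{t,i}/2$. If one of these conditions fails, the round stops and returns $x^\circ$.

The proximal step separates by coordinate. In $x_j$ it is an exponential update followed by clipping. In $y_i$ the kernel has at most $2P$ quadratic pieces on $[-q_i,q_i]$, so $O(P)$ proximal maps of $\Psi_i$ suffice by Moreau's identity.

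Each column keeps two balanced trees. One samples rows with weights $q_i|a_{ij}|$. The other is ordered by $|a_{ij}|/s_i$, so that the entries selected by a threshold form a prefix. Raising a row costs $O(\log U)$ per nonzero entry, and all raises together cost $\tO(N)$.

An iteration therefore costs $\tO(n+d)$, and an epoch needs $O(N)$ further operations. Since $T=O(m+P^3\sqrt m/\theta)$, a round takes
\begin{equation}\label{cost}
\tO\Big(N+\frac{\sqrt{N(n+d)}}\theta\Big)
\end{equation}
operations.

\section{Convergence Analysis}
We first show that the iterates stay within the scales in the table. We then bound the growth of the table and the sampling variance by the dissipation of the proximal steps. All proofs are in Appendix \ref{app}.

\subsection{Preliminaries}
Let $D_t$ be the Bregman divergence of $\psi_t$. Let $E_t$ be the sum of $qs$ over all atoms in $\psi_t$. For $t\le0$, all quantities keep their initial values. Define
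\begin{align*}
h_{t,i}(w,w')&=q_{t,i}\sum_j|a_{ij}|\big(\sqrt{z_j}-\sqrt{z_j'}\big)^2+\frac{s_{t,i}}{q_{t,i}}(y_i-y_i')^2,\\
\|\Delta\|_t^2&=\sum_j\frac{z_{t,j}}{\mu_{t,j}}(\Delta^x_j)^2+\sum_i\frac{q_{t,i}}{s_{t,i}}(\Delta^y_i)^2 .
\end{align*}
The two dissipation terms are
\[
\mathcal D=\sum_{t=0}^{T-1}D_t(w_{t+1},w_t),\qquad
\mathcal A=\sum_{k=1}^K\mathcal A_k,\quad\text{where}\quad
\mathcal A_k=\frac1{m^2}\sum_{t\in I_k}\sum_{r\in I_{k-1}}D_r(w_t,w_r).
\]
We write $\E_t$ for expectation given everything before the draws of iteration $t$.

\subsection{Assumptions}
\begin{assumption}\label{ass}
The matrix $A$ has no zero row or column. Each $\Psi_i:\R\to\R$ is convex and $U$-Lipschitz. We have $\theta\in(0,1]$ and
\[
\max\{U_0,\ n,\ d,\ R,\ 1/\theta,\ \|c\|_\infty,\ \max_i\|a_i\|_1\}\le U,
\]
where $U_0$ is a large absolute constant. Real arithmetic, $\exp$, $\log$ and uniform random numbers have unit cost. So do the value, a subgradient and the proximal map of each $\Psi_i$.
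\end{assumption}
Unless stated otherwise, $\tO$ hides a fixed power of $\log U$, so $U$ may be very loose. A loss that is not globally Lipschitz can be continued by its tangent lines outside the interval $|u|\le2R\|a_i\|_1$. This leaves $F$ unchanged near $X$, so a minimizer in $X$ remains a minimizer. It does not increase $\omega_i$, which is the integral of a tent function against the measure $\Psi_i''$. Its only effect on the dual step is to clip it to an interval.

\subsection{Table invariants}
Call iteration $t$ \emph{accurate} if, for every row $i$,
\[
|S_i|\le2\Theta,\qquad |\widehat\ell_{t,i}-(|A|z_t)_i|\le s_{t,i}/8,\qquad |e_{t,i}|\le s_{t,i}/8,
\]
and, when $t=km$, also $|\bar e_{k,i}|\le s_{t,i}/\sqrt m$. The next three lemmas hold under Assumption \ref{ass}.

\begin{lemma}[Invariants]\label{inv}
Suppose that all iterations before $t$ are accurate. Then:
\begin{enumerate}
\item Each row has at most $P$ atoms in $\psi_t$. Its current scales satisfy $s\le2U^3$ and $Q_i(s)\le q\le U^2$. If $s<U^3$, then $q\le2Q_i(2s)$.
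\item Entrywise, $z_t\le2z_{t-1}$, $|A|z_t\le s_t/2$ and $|y_t|\le q_t/2$.
\end{enumerate}
All $T$ iterations are accurate with probability at least $1-U^5e^{-\Theta/256}$.
\end{lemma}

\begin{lemma}[Dissipation pays for the table]\label{credit}
If all iterations are accurate, then
\[
\frac12\mathcal D+\sum_{t=1}^T(\psi_t-\psi_{t-1})(w_t)\ge\frac{E_T-E_0}{128}.
\]
\end{lemma}

\subsection{Variance bound}
\begin{lemma}\label{var}
If all iterations are accurate, then
\[
V:=\eta^2\sum_{t=1}^T\E_t\|\hD_t\|_t^2\le4\gamma^2\mathcal A+16\gamma^2E_T .
\]
\end{lemma}

\subsection{Convex analysis}
\begin{theorem}[One round]\label{main}
Let Assumption \ref{ass} hold, and fix $x^\circ,x\in X$. With $u=Ax^\circ$, put
\[
\Omega=\sum_{i=1}^n\omega_i\big(u_i;\ \theta(\rho_i(x)+|u_i|)\big).
\]
Algorithm \ref{alg} takes \eqref{cost} operations, and its output satisfies
\begin{equation}\label{one}
2\,\E F(x^+)\le F(x^\circ)+F(x)+\frac\theta3\ip{g_-}x+\Omega+\frac1U .
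\end{equation}
Moreover, let $F_*$ be any finite lower bound for $F$ on $\R^d_+$, and put $\delta=F-F_*$. Then
\begin{equation}\label{two}
\E\,\delta(x^+)\le\frac23\delta(x^\circ)+\frac12\delta(x)+\Omega+\frac1U .
\end{equation}
\end{theorem}
Neither $x$ nor $F_*$ is an input. If $x$ is a minimizer and $F_*=F(x)$, the gap contracts by $2/3$ up to $\Omega+1/U$.

\begin{theorem}[Smooth or Lipschitz losses]\label{global}
Let $\nu\in\{1,2\}$, and suppose that $\omega_i(u;t)\le L_it^\nu$ for all $u$ and $t\ge0$, with known constants $L_i$. Suppose that $F$ has a minimizer $x^*\in X$ and that $\theta\le1/32$. Let $U$ satisfy Assumption \ref{ass} for the tangent continuations of $\Psi_i(u)+16L_i|\theta u|^\nu$. Then $O(\log U)$ rounds on these losses, of total cost \eqref{cost}, return a point $x$ with
\[
\E F(x)-F(x^*)\le144\,\theta^\nu\sum_iL_i\,\rho_i(x^*)^\nu+\frac{13}U .
\]
\end{theorem}
The case $\nu=2$ covers $L_i$-smooth losses, such as the squared and Huber losses. The case $\nu=1$ covers $(L_i/2)$-Lipschitz losses, such as the hinge and absolute losses.

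\begin{remark}[Comparison with a fixed geometry]
Let $\nu=2$ and $\mathcal C=\sum_iL_i\rho_i(x^*)^2$. Accuracy $\eps$ costs $\tO(N+\sqrt{N(n+d)\mathcal C/\eps})$. Take any absolute norm, that is, one invariant under sign changes of coordinates. The component $n\Psi_i(\ip{a_i}\cdot)$ is smooth with constant $M_i=nL_i\|a_i\|_*^2$, and $\rho_i(x^*)\le\|a_i\|_*\|x^*\|$. With $\bar M=\frac1n\sum_iM_i$, this gives
\[
\mathcal C\le\bar M\|x^*\|^2\le2\bar MD_\psi(x^*,0)
\]
for every kernel $\psi$ that is $1$-strongly convex in that norm. For dense data with $n\le d$, we thus match the accelerated bound of \cite{katyusha} in the best absolute norm, up to logarithms, without knowing that norm. For dense data with $n>d$, this comparison loses a factor $\sqrt{n/d}$.
\end{remark}

\section{Applications}
We now treat the logistic and Poisson models used in \cite{jin}.

\subsection{Regularized binary classification}
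Absorb the labels into the rows. For $\lambda>0$ and $x\in\R^d$, let
\[
F(x)=\frac1n\sum_i\log\big(1+e^{-\ip{a_i}x}\big)+\frac\lambda2\|x\|_2^2,
\qquad p(u)=\frac{e^{-u}}{(1+e^{-u})^2}.
\]
The minimizer satisfies $\|x^*\|_2\le R:=\sqrt{2/\lambda}$. We split the variables, write the penalty as $d$ further rows with tangent continuation, and choose $U$ as in Assumption \ref{ass}.

\begin{theorem}\label{logistic}
Let $\rho_i=\rho_i(x^*)$, and suppose that $\theta\le1/(50(1+\max_{i\le n}\rho_i))$. Then $O(\log U)$ rounds, of total cost \eqref{cost}, return a point $x$ with
\[
\E F(x)-F(x^*)=O\Big(\theta^2\mathcal C^*+\frac1U\Big),\qquad
\mathcal C^*:=\frac1n\sum_{i=1}^np(\ip{a_i}{x^*})(1+\rho_i)^2+\lambda\|x^*\|_2^2 .
\]
\end{theorem}
A sample thus enters $\mathcal C^*$ with a weight that is exponentially small in its margin at the solution.

\subsection{Poisson inverse problem}
Let $A\ge0$ have no zero row or column, and let the counts $b_i\ge0$ have mean $\bar b>0$. Consider
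\begin{equation}\label{pois}
F(x)=\frac1n\sum_i\big(\ip{a_i}x-b_i\log\ip{a_i}x\big).
\end{equation}

\begin{theorem}\label{poisson}
Let $0<\eps\le\bar b$. Over either $\R^d_+$ or the probability simplex, a feasible $\eps$-minimizer of \eqref{pois} can be computed with probability at least $9/10$ in
\[
\tO\Big(N+\sqrt{N(n+d)\,\bar b/\eps}\Big)
\]
unit-cost real operations. Here $\tO$ hides only a fixed power of $\log(2nd\,\bar b/\eps)$.
\end{theorem}
The magnitudes of the entries of $A$ do not appear, even in the logarithm. For a dense square matrix the bound is $\tO(1+\sqrt{\bar b/(d\eps)})$ passes over the data. The EM guarantee is $\tO(\bar b/\eps)$ passes.

\section{Conclusion}
For linear-prediction losses, a table of two scales per row can replace both the choice of kernel and the worst-case step cap. Secants link the two scales, and dissipation pays for every change to the table. This gives a variance-reduced contraction for convex losses, and accelerated rates governed by the curvature at the solution for logistic and Poisson models.

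\paragraph{Limitations and directions.}
The results concern a new algorithm and do not analyze the Barzilai--Borwein rule of \cite{jin}. The constants and logarithmic factors are large, and we report no experiments. Each iteration updates all $n$ dual variables, so row sampling can be faster when $n\gg d$. We prove no matching lower bound, and we do not treat general nonseparable regularizers.

\appendix
\section{Proofs and Supplementary Details}\label{app}
Within a round, we abbreviate $\omega_i(t)=\omega_i(u_i;t)$.

\subsection{Auxiliary inequalities}
Every atom is convex and nonnegative, and it vanishes at $w=0$ together with its gradient. The inequality $\log r\ge1-1/r$, applied to $r=\sqrt{z/z'}$, gives $z\log(z/z')-z+z'\ge(\sqrt z-\sqrt{z'})^2$. Keeping only the latest atom of each row, we obtain
\begin{equation}\label{lower}
D_t(w,w')\ge\sum_{i:\ |y_i|,|y_i'|\le q_{t,i}}h_{t,i}(w,w').
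\end{equation}
On $[0,R]$ we have $0\le\operatorname{ent}'\le\log(1+U^7)\le P$. Also $\chi(r)\le2|r|$. If each row has at most $P$ atoms, then for $x\in X$,
\begin{equation}\label{upper}
\psi_t(w)\le P\ip{g_-}x+\sum_i\big(P^2q_{t,i}\,\rho_i(x)+2Ps_{t,i}|y_i|\big).
\end{equation}
Finally, $\omega_i(t)=\varphi_i(t)+\varphi_i(-t)$ and $\varphi_i\ge0$. The Fenchel--Young inequality therefore gives
\begin{equation}\label{young}
t|y_i|\le\varphi_i^*(y_i)+\omega_i(t)\qquad(t\ge0).
\end{equation}

\subsection{Proof of Lemma \ref{inv}}
\paragraph{Part 1.}
The two comparisons of $q$ with $Q_i$ hold initially. The raising rule preserves them because $Q_i$ is nondecreasing. The scale $s$ starts in $[U^{-4},U^2+1]$ and is doubled only below $U^3$.

The scale $q$ is doubled in two situations. In the first, $q<Q_i(2s)\le1+2\Gamma U$. In the second, $s\ge U^3$. Then the load is at most $U(U+1)<s/8$, so an accurate estimate cannot have caused the raise. Hence $q\le4|y_i|\le8U$, since $\operatorname{dom}\varphi_i^*\subseteq[-2U,2U]$. So $q$ stays in $[U^{-6},U^2]$, and the row has at most $15\log_2U+2\le P$ atoms.

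\paragraph{Part 2.}
We use induction on $t\in I_k$. Put $\tau=\beta P+2\eta$, so that $P\tau\le1/4$. The scales never decrease. The induction hypothesis and accuracy therefore give
\[
|A^\top\bar y_{k-1}|\le\tfrac12\mu_t,\qquad|\hD^x_{t-1}|\le\mu_t,\qquad|\hD^y_{t-1}|\le2s_t,\qquad|u+v_t^y|\le4s_t .
\]

Let $W_j\ge(g_-)_j+\mu_{t,j}$ be the total weight of $\operatorname{ent}(x_j)$ in $\psi_t$. Then $\log(z_{t,j}/\sigma)$ is the projection onto $[0,\log(1+R/\sigma)]$ of
\[
\frac{(1-\beta)\xi^x_{t-1,j}+\beta\bar\xi^x_{k-1,j}-\eta(g_j+v^x_{t,j})}{W_j}.
\]
The weights never decrease, so this number is at most $\log(z_{t-1,j}/\sigma)+\beta P+2\eta$. Thus $z_t\le e^\tau z_{t-1}$.

Now fix a row, with current scales $(q,s)$. Let $f$ be the derivative of $\psi_t$ in $y_i$. It is odd and nondecreasing, it is bounded by $2Ps$, and its slope on $[-q,q]$ is at least $2s/q$. On the positive axis it dominates the corresponding derivative of every earlier kernel.

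Suppose that $y_{t,i}>|y_{t-1,i}|$. Subgradients of $\varphi_i^*$ at positive points are nonnegative, so optimality gives
\[
f(y_{t,i})-f(|y_{t-1,i}|)\le2\beta Ps+4\eta s=2\tau s .
\]
Since $|y_{t-1,i}|+\tau q<q$, it follows that $y_{t,i}\le|y_{t-1,i}|+\tau q$. The negative case is symmetric.

In one iteration, then, the ratio $(|A|z)_i/s_i$ grows by a factor of at most $e^\tau$, and $|y_i|/q_i$ grows by at most $\tau$. Initially these ratios are at most $1/100$ and $0$. In an accurate iteration that does not raise the row, they are below $3/8$ and $1/4$. The row is raised fewer than $P$ times. At time $t$ the ratios are therefore at most $\frac38e^{P\tau}\le\frac12$ and $\frac14+P\tau\le\frac12$.

\paragraph{Probability.}
Condition on an accurate past. By Part 2, $(|A|\zeta)_i\le s_{t,i}$. For fixed numbers $\alpha_j$ with $|\alpha_j|\le|a_{ij}|\zeta_j$, consider
\[
Y=\frac1{s_{t,i}}\sum_{j:\,a_{ij}\ne0}\Big(\frac{\mathbf 1\{j\in S_i\}}{\pi_{ij}}-1\Big)\alpha_j .
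\]
Its terms are independent and centered, and those with $\pi_{ij}=1$ vanish. The others are bounded by $1/\Theta$, and their variances sum to at most $1/\Theta$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we get
\begin{equation}\label{mgf}
\E_te^{\lambda Y}\le e^{\lambda^2/\Theta}\qquad(|\lambda|\le\Theta).
\end{equation}
So $|Y|>1/8$ has probability at most $2e^{-\Theta/256}$. This applies to both estimates in \eqref{esty}. Also $\E_t|S_i|\le\Theta$, so $|S_i|>2\Theta$ has probability at most $e^{-\Theta/3}$.

For the epoch condition, fix $i$, $k$ and one of the at most $P$ possible values $s$ of the scale $s_i$. Sum $e_{t,i}/(s\sqrt m)$ over those $t\in I_k$ that have an accurate past and $s_{t,i}\le s$. By iterated conditioning this sum also obeys \eqref{mgf}. It therefore exceeds $1$ in absolute value with probability at most $2e^{-\Theta/4}$. Since $T\le U^2$, a union bound over the possible first failures completes the proof.\qed

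\subsection{Proof of Lemma \ref{credit}}
Suppose that row $i$ is raised in iteration $t<T$, from $(q,s)$ to $(q',s')$. Then $q's'=2qs$. We claim that
\[
h_{t,i}(w_t,0)\ge qs/16 .
\]
This is immediate if $|y_{t,i}|\ge q/4$. Otherwise $\widehat\ell_{t,i}\ge s/4$, so the load is at least $s/8$. Since $\sigma\|a_i\|_1\le s/100$, the reverse triangle inequality gives $h_{t,i}(w_t,0)\ge q(\sqrt{s/8}-\sqrt{s/100})^2\ge qs/16$.

We have $q'\ge q$ and $s'/q'\ge s/(2q)$. The value of the new atom at $w_{t+1}$ is therefore at least $h_{t+1,i}(w_{t+1},0)\ge\frac12h_{t,i}(w_{t+1},0)$. Since $\sqrt{h_{t,i}}$ obeys the triangle inequality,
\[
\tfrac12h_{t,i}(w_{t+1},w_t)+\tfrac12h_{t,i}(w_{t+1},0)\ge\tfrac14h_{t,i}(w_t,0)\ge\frac{q's'}{128}.
\]
Sum over all raises and use \eqref{lower}, which applies because $|y_{t+1}|\le q_{t+1}/2\le q_t$.\qed

\subsection{Proof of Lemma \ref{var}}
Fix $t\in I_k$. Write $(x',y')=w_t-\bar w_{k-1}$, and drop the index $t$ from the scales. By \eqref{estx},
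\[
\E_t\sum_j\frac{z_{t,j}}{\mu_j}(\hD^x_{t,j})^2=\sum_i\frac{(|A|z_t)_i}{q_i}(y_i')^2\le\sum_i\frac{s_i}{q_i}(y_i')^2 .
\]
By \eqref{esty}, independence within a row, and Cauchy--Schwarz,
\[
\E_t(\hD^y_{t,i})^2\le(Ax')_i^2+\frac{s_i}\Theta\sum_j|a_{ij}|\frac{(x_j')^2}{\zeta_j}
\le2s_i\sum_j|a_{ij}|\frac{(x_j')^2}{\zeta_j}.
\]
Also $(x_j')^2/\zeta_j\le2(\sqrt{z_{t,j}}-\sqrt{\bar z_{k-1,j}})^2$. Since $h_{t,i}$ is convex in its second argument,
\[
\E_t\|\hD_t\|_t^2\le4\sum_ih_{t,i}(w_t,\bar w_{k-1})\le\frac4m\sum_{r\in I_{k-1}}\sum_ih_{t,i}(w_t,w_r).
\]

Fix $r$. Rows with the same scales at times $r$ and $t$ contribute at most $D_r(w_t,w_r)$, by \eqref{lower}. Any other row has $h_{t,i}(w_t,w_r)\le2q_is_i$ by Lemma \ref{inv}, and its latest atom is absent from $\psi_r$. These rows contribute at most $2(E_t-E_{t-2m})$. Now sum over $t$, using $\sum_t(E_t-E_{t-2m})\le2mE_T$ and $\eta^2\le\gamma^2/m$.\qed

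\subsection{Proof of Theorem \ref{main}}
The cost was bounded in Section \ref{s:cost}. Write $\rho_i=\rho_i(x)$. In Steps 1--3 we assume that all iterations are accurate. The inequalities there hold simultaneously for all $w=(x,y)$ with $y\in\operatorname{dom}\varphi^*$.

\paragraph{Step 1: the proximal inequality.}
Let $l_r(w)=\psi_r(w)-D_r(w,w_r)$ be the linearization of $\psi_r$ at $w_r$. It is zero for $r\le0$. For $t\in I_k$, put $\tilde l_t=(1-\beta)l_{t-1}+\beta\bar l_{k-1}$. Optimality of $w_t$ gives
\[
\eta\big[G(w_t)-G(w)+\ip{v_t}{w_t-w}\big]\le\big[l_t(w)-\tilde l_t(w)\big]-\big[\psi_t(w_t)-\tilde l_t(w_t)\big].
\]
The first bracket on the right sums over $t$ to $(1-\beta)l_T(w)+\bar l_K(w)\le2\psi_T(w)$. Because the kernels increase, the second sums to at least
\[
(1-\beta)\mathcal D+\mathcal A+\sum_t(\psi_t-\psi_{t-1})(w_t).
\]
Combining this with Lemma \ref{credit}, identity \eqref{gap} and $\beta\le1/4$, we obtain
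\begin{equation}\label{step1}
\eta\sum_t\big[\mathcal L(x_t,y)-\mathcal L(x,y_t)\big]\le2\psi_T(w)-\frac{\mathcal D}4-\mathcal A-\frac{E_T-E_0}{128}+\mathcal R,
\end{equation}
where $\mathcal R=\eta\sum_t\ip{\mathcal Jw_t-v_t}{w_t-w}$.

\paragraph{Step 2: the sampling error.}
For $t\in I_k$ we have $\mathcal Jw_t-v_t=\Delta_t-\hD_{t-1}-(0,\bar e_{k-1})$. Summation by parts gives $\mathcal R=R_0+R_1+R_2+R_3$, where
\begin{align*}
R_0&=\eta\sum_{k=1}^K\sum_{t\in I_k}\ip{\Delta_t-\hD_t}{w_t-(x,\bar y_{k-1})},&
R_1&=\eta\sum_{t=1}^{T-1}\ip{\hD_t}{w_t-w_{t+1}},\\
R_2&=\eta m\sum_{k=1}^{K-1}\ip{\bar e_k}{\bar y_{k-1}-\bar y_{k+1}},&
R_3&=\eta\ip{\hD_T}{w_T-w}+\eta m\ip{\bar e_K}{\bar y_{K-1}-y}.
\end{align*}
Because of the feedback, $y$ appears only in the boundary term $R_3$.

Since $z_{t+1}\le2z_t$, we have $|z_{t+1}-z_t|\le3\sqrt{z_t}\,|\sqrt{z_{t+1}}-\sqrt{z_t}|$ entrywise. Cauchy--Schwarz and \eqref{lower} give $\ip{\hD_t}{w_t-w_{t+1}}\le3\|\hD_t\|_t\sqrt{D_t(w_{t+1},w_t)}$. Hence
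\[
R_1\le\frac{\mathcal D}4+9\eta^2\sum_t\|\hD_t\|_t^2 .
\]

For $R_2$, put $Z_{k,i}=\eta\sum_{t\in I_k}\sqrt{q_{t,i}/s_{t,i}}\;e_{t,i}$ and fix $k$. Consider first the rows whose scales are constant on $I_{k-1}\cup I_k\cup I_{k+1}$. By Jensen's inequality and \eqref{lower}, they contribute at most
\[
\|Z_k\|_2\big(\sqrt{\mathcal A_k}+\sqrt{\mathcal A_{k+1}}\big)\le2\|Z_k\|_2^2+\tfrac14(\mathcal A_k+\mathcal A_{k+1}).
\]
For any other row, let $(q,s)$ be its scales at time $(k+1)m$. Accuracy gives $\eta m|\bar e_{k,i}|\le\gamma s$, and $|\bar y_{k-1,i}-\bar y_{k+1,i}|\le q$. These rows contribute at most $\gamma(E_{(k+1)m}-E_{(k-2)m})$. Therefore
\[
R_2\le2\sum_k\|Z_k\|_2^2+\frac{\mathcal A}2+3\gamma E_T .
\]

From now on, $(q_i,s_i)$ are the scales at time $T$. We have $|\hD_T^x|\le|A|^\top q$, $|\hD_T^y|\le2s$, $\eta m|\bar e_K|\le\gamma s$ and $\eta\le\gamma$. With Lemma \ref{inv}, these give
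\[
R_3\le2\gamma E_T+\sum_i(q_i\rho_i+s_i|y_i|).
\]

Define
\[
\mathcal M=R_0+9\eta^2\sum_t\|\hD_t\|_t^2+2\sum_k\|Z_k\|_2^2-11V,
\]
which does not depend on $y$. Insert the three bounds, Lemma \ref{var} and \eqref{upper} into \eqref{step1}. Note that $44\gamma^2\le\frac12$, that $5\gamma+176\gamma^2\le\frac1{256}$, and that $E_T\ge\sum_iq_is_i$. The right side of \eqref{step1} is therefore at most
\begin{equation}\label{step2}
2P\ip{g_-}x+\frac{E_0}{128}+\mathcal M+\sum_i\Big(3P^2q_i\rho_i+5Ps_i|y_i|-\frac{q_is_i}{256}\Big).
\end{equation}

\paragraph{Step 3: eliminating the table.}
Divide by $\eta T=5P/\theta_0$. The left side of \eqref{step1} becomes at least $\mathcal L(\hat x,y)-F(x)+F(x^\circ)$. On the right, use \eqref{young} and $q_i\ge Q_i(s_i)$:
\[
\theta_0s_i|y_i|\le\varphi_i^*(y_i)+\omega_i(\theta_0s_i)\le\varphi_i^*(y_i)+\theta_0q_is_i/\Gamma .
\]
Move $\varphi^*(y)$ to the left and maximize over $y$. Since $\hat x-x^\circ=2(x^+-x^\circ)$,
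\[
\max_y\big[\mathcal L(\hat x,y)-\varphi^*(y)\big]=2\big(F(x^+)-F(x^\circ)\big).
\]
We arrive at
\begin{equation}\label{step3}
2F(x^+)-F(x^\circ)-F(x)\le\theta_0\ip{g_-}x+\frac{4\theta_0E_0}\Gamma+\frac{\mathcal M}{\eta T}+\sum_i\theta_0q_i\Big(P\rho_i-\frac{s_i}\Gamma\Big).
\end{equation}

A term of the last sum is positive only if $s_i<P\Gamma\rho_i$. In that case $s_i<U^3$, because $\rho_i\le U^2$. By Lemma \ref{inv}, the term is then at most
\[
2\theta_0P\rho_i\,Q_i(2P\Gamma\rho_i)\le\omega_i(\theta\rho_i)+U^{-4}.
\]
The function $\omega_i$ is convex, is $2U$-Lipschitz and vanishes at $0$. Since $4\theta_0\le\theta$, the initial scales give
\[
\frac{4\theta_0E_0}\Gamma\le\sum_i\big(4\omega_i(\theta_0s_{0,i})+U^{-4}\big)\le\sum_i\omega_i(\theta|u_i|)+O(U^{-2}).
\]
Such a function is also superadditive, so $\sum_i[\omega_i(\theta\rho_i)+\omega_i(\theta|u_i|)]\le\Omega$. Thus
\begin{equation}\label{path}
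2F(x^+)-F(x^\circ)-F(x)\le\frac\theta3\ip{g_-}x+\Omega+O(U^{-2})+\frac{\mathcal M}{\eta T}.
\end{equation}

\paragraph{Step 4: expectation.}
Define $\mathcal M$ on every run by restricting all sums over $t$, including those in $Z_k$ and $V$, to iterations with an accurate past. This restriction is predictable. Hence $\E R_0=0$ and $\E\,\eta^2\sum_t\|\hD_t\|_t^2=\E V$. Orthogonality of martingale increments gives $\E\sum_k\|Z_k\|_2^2\le\E V$. So $\E\mathcal M\le0$.

Given an accurate past, Lemma \ref{inv} bounds the scales above and below by fixed powers of $U$. For every draw, $|\hD^x_{t,j}|\le\mu_{t,j}$ and $|\hD^y_{t,i}|\le d\,s_{t,i}$. So $|\mathcal M|/(\eta T)$ and the variation of $F$ on $X$ are at most $U^{C_1}$, where the absolute constant $C_1$ does not depend on $C_0$. Inaccurate runs therefore change the expectation of \eqref{path} by $O(U^{C_1+5}e^{-\Theta/256})$. This is $O(U^{-2})$ for large $C_0$, which proves \eqref{one}.

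\paragraph{Step 5: contraction.}
The losses are finite everywhere, so Fenchel duality provides $y^*$ with
\[
\inf_{x'\ge0}\mathcal L(x',y^*)=\inf_{\R^d_+}F-F(x^\circ)\ge-\delta(x^\circ).
\]
Finiteness of this infimum forces $g+A^\top y^*\ge0$, so $g_-\le|A|^\top|y^*|$. Taking $x'=x^\circ$ gives $\varphi^*(y^*)\le\delta(x^\circ)$. By \eqref{young},
\[
\theta\ip{g_-}x\le\sum_i\theta\rho_i|y_i^*|\le\delta(x^\circ)+\Omega .
\]
Substituting this into \eqref{one} proves \eqref{two}.\qed

\subsection{Proof of Theorem \ref{global}}
Put $H(x)=16\sum_iL_i|\theta\ip{a_i}x|^\nu$ and $\mathcal B=\theta^\nu\sum_iL_i\rho_i(x^*)^\nu$. The modified objective equals $F+H$ on $X$. On $\R^d_+$ it is bounded below by $F_*:=F(x^*)$, because tangent continuation preserves the minimizer of $F$ and the nonnegativity of $H$. Let $\delta$ be the modified objective minus $F_*$. Then $H(x^\circ)\le\delta(x^\circ)$ and $\delta(x^*)\le16\mathcal B$.

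The second difference of $|u|^\nu$ is at most $2t^\nu$. As $\theta\le1/32$, the modified losses have second differences at most $2L_it^\nu$. Hence
\[
\Omega\le4\theta^\nu\sum_iL_i\big(\rho_i(x^*)^\nu+|u_i|^\nu\big)\le4\mathcal B+\tfrac14\delta(x^\circ).
\]
Inequality \eqref{two} with $x=x^*$ gives $\E\delta(x^+)\le\frac{11}{12}\delta(x^\circ)+12\mathcal B+1/U$. Start from $x^\circ=0$, where $\delta\le U^{O(1)}$, and iterate $O(\log U)$ times. Finally, $F-F_*\le\delta$ on $X$.\qed

\subsection{Proof of Theorem \ref{logistic}}
Apply \eqref{two} with the comparator formed by the positive and negative parts of $x^*$, and with $F_*=F(x^*)$. Since $\nabla F(x^*)=0$, the gap $\delta(x^\circ)$ is the sum over all rows of
\[
B_i=\Psi_i(u)-\Psi_i(u^*)-\Psi_i'(u^*)(u-u^*).
\]
Here $u$ and $u^*$ are the predictions of the row at $x^\circ$ and at $x^*$.

For a logistic row, put $t=\theta(\rho_i+|u|)$ and $v=|u|-|u^*|$. We use $\frac14e^{-|u|}\le p(u)\le e^{-|u|}$ and $|u^*|\le\rho_i$. These give $t\le\theta(2\rho_i+v_+)$ and $n\,\omega_i(u;t)\le t^2e^{t-|u|}$.

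If $v\ge-1$, then
\[
n\,\omega_i(u;t)\le4\theta^2p(u^*)(2\rho_i+v_+)^2e^{1/25+v_+/50-v}=O\big(\theta^2p(u^*)(1+\rho_i)^2\big).
\]
If $v<-1$, then $t\le1/25$ and $|u-u^*|>1$. Taylor's formula with integral remainder gives $nB_i\ge\int_0^1\frac r4e^{-|u|-1}\,dr=e^{-|u|}/(8e)$. Hence $\omega_i(u;t)\le B_i/8$.

For a ridge row, the corresponding term of $\Omega$ is at most
\[
\lambda\theta^2(|u^*|+|u|)^2\le8\lambda\theta^2(u^*)^2+4\theta^2B_i .
\]
Summing over all rows gives $\Omega\le\frac18\delta(x^\circ)+O(\theta^2\mathcal C^*)$. Each round therefore satisfies $\E\delta(x^+)\le\frac{19}{24}\delta(x^\circ)+O(\theta^2\mathcal C^*)+1/U$. Iterating $O(\log U)$ times from $0$ proves the claim.\qed

\subsection{Proof of Theorem \ref{poisson}}
Divide $F$ by $\bar b$ and put $\alpha_i=b_i/(n\bar b)$, so that $\sum_i\alpha_i=1$. The objective takes the form
\[
f(x)=\ip cx-\sum_i\alpha_i\log\ip{a_i}x,\qquad c>0 .
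\]
Let $\eps'=\eps/(2\bar b)$. We first minimize any function of this form over $\R^d_+$ to accuracy $\eps'$.

\paragraph{Normalization.}
Delete the rows with $\alpha_i=0$, and fix at zero the variables whose columns then vanish. Rescale the variables so that $c=\mathbf 1$. Rescale the rows so that $\|a_i\|_1=1$, which changes $f$ by a constant. Optimizing along a ray shows that a minimizer has $\|x^*\|_1=1$. Put $\delta=f-f(x^*)$. We start from $x=\mathbf 1/d$, where $\delta\le\log d$. Take $\theta=\sqrt{\eps'}/30$, $R=1$ and $U=\max\{U_0,4nd,\theta^{-2}\}$.

\paragraph{A sweep before each round.}
Let $\Pi_j(x)=\sum_i\alpha_ia_{ij}/\ip{a_i}x$, so that $\partial_jf=1-\Pi_j$. The function $\Pi_j$ is nonincreasing in every coordinate, and $x_j\Pi_j\le1$. Multiplying $x_j$ by $1+\theta$ divides $\Pi_j$ by at most $1+\theta$.

Visit each coordinate once. If $\Pi_j>1+\theta$, multiply $x_j$ by the largest power of $1+\theta$ that keeps $\Pi_j\ge1$. This does not increase $f$, and it keeps $x_j\le1$. The resulting center $x^\circ$ satisfies $\Pi_j(x^\circ)\le1+\theta$ for all $j$. Since $x^+\ge x^\circ/2$, every coordinate is at least $2^{-k}/d$ after $k$ rounds. For $k=O(\log U)$, bisection on the exponent performs the sweep in $\tO(N)$ operations.

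\paragraph{The round.}
Let $u=Ax^\circ$. Replace $-\alpha_i\log(\cdot)$ by its tangent line to the left of $u_i/2$. The new loss has a closed-form proximal map. Its Lipschitz constant is $2\alpha_i/u_i\le2\sum_j\Pi_j(x^\circ)\le4d$, so Assumption \ref{ass} holds. The new objective is at most $f$, and it equals $f$ at $x^\circ$ and at $x^+\ge x^\circ/2$. Also $g_-\le\theta\mathbf 1$. Inequality \eqref{one} with $x=x^*$ thus gives
\begin{equation}\label{pround}
2\,\E\delta(x^+)\le\delta(x^\circ)+\Omega+2\theta^2 .
\end{equation}

The new losses satisfy $\omega_i(t)\le\alpha_i\min\{4t^2/u_i^2,\ 2t/u_i\}$. Put $r_i=\ip{a_i}{x^*}/u_i$, so that the scale in $\Omega$ is $t=\theta u_i(1+r_i)$. Use the first bound when $r_i\le3$. Use the second when $r_i>3$, where $2(1+r_i)\le9(r_i-1-\log r_i)$. This gives
\[
\Omega\le64\theta^2+9\theta\sum_i\alpha_i(r_i-1-\log r_i).
\]

We bound the last sum. The sweep gives $\sum_i\alpha_ir_i=\ip{\Pi(x^\circ)}{x^*}\le1+\theta$. With $S=\|x^\circ\|_1$, we have
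\[
\delta(x^\circ)=S-1+\sum_i\alpha_i\log r_i,\qquad S-1-\log S=f(x^\circ)-f(x^\circ/S)\le\delta(x^\circ).
\]
The second relation implies $S-1-\delta(x^\circ)\le\log S\le\sqrt{2\delta(x^\circ)}$. Therefore
\[
\sum_i\alpha_i(r_i-1-\log r_i)\le\theta+\sqrt{2\delta(x^\circ)},
\]
and $\Omega\le154\theta^2+\frac12\delta(x^\circ)$. By \eqref{pround}, $\E\delta(x^+)\le\frac34\delta(x^\circ)+78\theta^2$.

After $O(\log U)$ rounds, $\E\delta\le313\theta^2\le\eps'/2$. By Markov's inequality, the best of $l$ independent runs is $\eps'$-optimal with probability at least $1-2^{-l}$. Together with \eqref{cost}, this proves the claim on $\R^d_+$.

\paragraph{The simplex.}
Return to the original variables. Subtract $\min_jc_j$ from every entry of $c$, which changes $f$ by a constant on the simplex. Let $f^*$ be the minimum there.

For $\lambda\in[\eps',1]$, use the method above to compute an $\eps'$-minimizer $x_\lambda$ of $f(x)+\lambda\|x\|_1$ on $\R^d_+$. Rescale it optimally along its ray, so that $\ip{c+\lambda\mathbf 1}{x_\lambda}=1$. Then $\|x_1\|_1\le1$, and
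\[
f(x_\lambda)\le f^*+\eps'+\lambda(1-\|x_\lambda\|_1).
\]

If $\|x_{\eps'}\|_1\le1$, add the missing mass to a coordinate with $c_j=0$. This does not increase $f$, so the result is $2\eps'$-optimal.

Otherwise bisection finds $\lambda<\lambda'\le\lambda+\eps'$ with $\|x_\lambda\|_1>1\ge\|x_{\lambda'}\|_1$. Choose $t\in[0,1]$ so that $x=(1-t)x_\lambda+tx_{\lambda'}$ lies on the simplex. By convexity,
\[
f(x)\le f^*+\eps'+(\lambda'-\lambda)\,t\,(1-\|x_{\lambda'}\|_1)\le f^*+2\eps'.
\]
There are $O(\log(1/\eps'))$ calls. Taking $l=O(\log(1/\eps'))$ makes all of them succeed with probability at least $9/10$.\qed

\end{document}
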